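# Solving a Rényi-Type Identity for Non-Extreme Order Statistics: All Distributions with Finite Positive Slope at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le j\le k$ and $1<k<n$ we determine all distributions on $[0,\infty)$ that satisfy
$$X_{(k-j;n)}+\sum_{i=1}^j \frac{X_{0i}}{n-k+i}\overset{d}{=}X_{(k;n)}$$
and for which $F(x)/x$ has a finite positive limit at the origin. No other regularity is assumed. The answer depends on the sign of an explicit constant. If it is positive, the solutions correspond one-to-one to the elements of an explicit infinite-dimensional cone of log-periodic tails. If it is negative, the tail and the slope at the origin can be prescribed independently, and one further tail, of Weibull type, occurs. For the classical Rényi identity ($j=k$) with $2\le k\le (n+1)/2$, the assumption at the origin holds for every non-degenerate solution.

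## 1. Introduction

Each order statistic of an exponential sample is distributed as a weighted sum of independent observations:
$$X_{(k;n)}\overset{d}{=}\sum_{i=n-k+1}^n\frac{X_i}{i}.\tag{1}$$
A long line of work asks what such an identity says about an unknown parent distribution $F$.

Ahsanullah and Rahman (1972) showed that (1) for all $k$ forces exponentiality. Huang (1974) showed that two consecutive values of $k$ suffice, while one value need not. The case $k=1$ is elementary. In terms of the cumulative hazard function $H=-\log(1-F)$ it reads $H(nx)=nH(x)$, and a solution is exponential as soon as $F(x)/x$ has a finite positive limit at zero (Gupta, 1973).

For $k\ge2$ the equation is nonlinear and nonlocal. Arnold and Villaseñor (2013) treated $k=n=2$ by expanding the density in a Maclaurin series. Their method was extended by Obradović (2015), by Milošević and Obradović (2016), and by Yanev and Chakraborty (2016), who asked whether its analyticity assumption can be weakened. Recently Aleksić, Džamić, Milošević and Obradović (2026) considered
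$$X_{(k-j;n)}+\sum_{i=1}^j \frac{X_{0i}}{n-k+i}\overset{d}{=}X_{(k;n)},\tag{2}$$
where $X_1,\dots,X_n,X_{01},\dots,X_{0j}$ are independent with distribution $F$. They proved that $F$ is exponential if $j<k<(n+j)/2$ and the density is an everywhere convergent power series with $f(0)>0$. With the convention $X_{(0;n)}=0$, the case $j=k$ of (2) is (1).

Here we keep only the condition that corresponds to $f(0)>0$, and we find all solutions of (2). Let $\mathcal D$ be the class of distributions on $[0,\infty)$ for which
$$\lambda=\lim_{x\downarrow0}F(x)/x$$
exists and lies in $(0,\infty)$. Put $c=n-k+1$. Let $\mathcal G$ be the cone of functions $G:[0,\infty)\to[0,\infty)$, $G\not\equiv 0$, such that
$$G(cx)=cG(x),\qquad 0\le \frac{G(y)-G(x)}{y-x}\le\Big(1+\frac1c\Big)\inf_{t>0}\frac{G(t)}t\qquad(0\le x<y).$$
It contains $x(1+\varepsilon g(\log_c x))$ for every Lipschitz function $g$ of period one and all small $\varepsilon$. Finally, with harmonic numbers $\mathcal H_i=1+\frac12+\dots+\frac1i$ and $\mathcal H_0=0$, let
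$$\Delta=\sum_{i=1}^j\big(\log(n-k+i)-\mathcal H_{k-i}\big).$$
For $k\ge2$ we have $\Delta\ne0$, because nonzero rational powers of $e$ are irrational.

**Theorem 1.** *Let $1\le j\le k$ and $1<k<n$. For every solution $F\in\mathcal D$ of (2), the tail profile*
$$G(x)=\lim_{N\to\infty}c^{-N}H(c^Nx),\qquad x>0,$$
*exists. Either $G\in\mathcal G$ and $H(x)\sim G(x)$ as $x\to\infty$, or $G\equiv\infty$. Moreover:*

*(i) If $\Delta>0$, then $F\mapsto G$ is a bijection from the solutions in $\mathcal D$ onto $\mathcal G$.*

*(ii) If $\Delta<0$, then $F\mapsto(\lambda,G)$ is a bijection from the solutions in $\mathcal D$ onto $(0,\infty)\times(\mathcal G\cup\{\infty\})$. The solutions with $G\equiv\infty$ satisfy $H(x)\asymp x^p$ as $x\to\infty$, where $p>1$ is the root of*
$$\sum_{i=1}^j\frac1{n-k+i}\Big(\frac c{n-k+i}\Big)^{\frac1{p-1}}+\mathbf 1_{\{j<k\}}\Big(\frac c{c+j}\Big)^{\frac1{p-1}}=1.\tag{3}$$
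*For these solutions $H(x)/x^p$ converges if $j\ge2$.*

*(iii) Both bijections and their inverses preserve the pointwise order.*

*(iv) If $j=k$ and $\sum_{i=n-k+1}^n1/i<1$, in particular if $j=k\le(n+1)/2$, then $\Delta>0$ and every solution on $[0,\infty)$ other than the point mass at zero belongs to $\mathcal D$.*

Both signs of $\Delta$ occur in the range of Aleksić et al. For $(j,k,n)=(1,2,4)$ we have $\Delta=\log3-1>0$. For $(1,3,6)$ we have $\Delta=\log4-\frac32<0$ and $p=\log\frac53/\log\frac43$. The constant $\Delta$ is also implicit in their proof: it is the derivative at $r=-1$ of their coefficient $(n-k)!\,C_1$, regarded as a function of a real variable $r$.

We treat (2) as a fixed point equation for an order-preserving map. Existence comes from sub- and supersolutions. Uniqueness comes from a multiplicative form of the sliding method of Berestycki and Nirenberg (1991), together with an analysis of the sample conditioned on a large sum. Periodic functions parametrize solutions in a similar way for the smoothing transformation (Durrett and Liggett, 1983) and for linear equations with a rescaled argument (Kato and McLeod, 1971). We use no results from these three papers.

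Section 2 contains the proof. Section 3 discusses the consequences for characterizations and goodness-of-fit testing.

## 2. Proof of Theorem 1

Subsection 2.1 fixes the notation and collects elementary facts. Subsection 2.2 analyses solutions at infinity and at the origin and proves a comparison principle. The proof is completed in Subsection 2.3.

### 2.1 Preliminaries

Throughout, $1<k<n$, so $c\ge2$. A *solution* is a distribution on $[0,\infty)$ that satisfies (2). The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

Write the left-hand side of (2) as $S=\sum_{i=1}^mb_iY_i$ with independent $Y_i$, as follows.

- For $i\le j$, let $Y_i=X_{0i}$, $b_i=1/(c+i-1)$ and $d_i=w_i=1$.
- If $j<k$, there is one more term, with $Y_{j+1}=X_{(k-j;n)}$, $b_{j+1}=1$, $d_{j+1}=k-j$ and $w_{j+1}=c+j$.

Thus $m\ge2$, and $Y_i$ is the $d_i$th smallest and the $w_i$th largest member of its own sample. We have
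$$\sum_i d_i=k,\qquad r_i:=w_i/b_i=c+i-1\le n .$$
Put $\sigma=\sum_i b_i$, $Z_i=S-b_iY_i$ and $Z=Z_1$, so that $S=Y_1/c+Z$.

Note that $\sigma\ne1$. This is clear for $j<k$. For $j=k$, exactly one of $c,\dots,n$ is divisible by the largest power of $2$ dividing any of them, so $\sigma$ is not an integer.

If $Y$ is the $d$th smallest and $w$th largest member of a sample, then $P(Y\le x)=B_{d,w}(F(x))$, where
$$\frac{B_{d,w}(u)}{u^d}=d\binom{d+w-1}{d}\int_0^1t^{d-1}(1-ut)^{w-1}dt\tag{4}$$
is a positive nonincreasing polynomial on $[0,1]$. Also
$$e^{-wH(x)}\le P(Y>x)\le\binom{d+w-1}{w}e^{-wH(x)}.\tag{5}$$
Let $B=B_{k,c}$, $\varphi(h)=-\log(1-B(1-e^{-h}))$ and $C_0=\log\binom nc>1$. Then
$$ch-C_0\le\varphi(h)\le ch,\qquad \varphi'(h)=c+O(e^{-h}).\tag{6}$$

For the cumulative hazard function $H$ of any distribution on $[0,\infty)$, define $TH$ by
$$\varphi(TH(x))=-\log P_H(S>x).$$
Equation (2) says that $TH=H$. The map $T$ commutes with changes of scale and, by (1), fixes the linear functions. The value $TH(x)$ depends only on the restriction of $H$ to $[0,nx]$, and it is nondecreasing in that restriction.

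Call $H$ a *subsolution* if $TH\ge H$ and a *supersolution* if $TH\le H$. Suprema of subsolutions are subsolutions, and minima of supersolutions are supersolutions.

**Lemma 1.** *If a subsolution $\underline H$ and a supersolution $\overline H$ satisfy $\underline H\le\overline H$, then there is a solution between them.*

*Proof.* The functions $T^N\overline H$ decrease and stay above $\underline H$. The corresponding quantile functions therefore increase to a finite limit. Both sides of (2) are continuous functions of the observations, so the limit distribution is a solution. ∎

Let $\theta_s(y)=(y^s-1)/s$ for $s>0$, and $\theta_0(y)=\log y$. Let $\xi$ have density proportional to $\prod\xi_i^{d_i-1}$ on the simplex $\Sigma=\{\xi\ge0:\sum b_i\xi_i\le1\}$, and put
$$\Phi(s,\tau)=E\prod_{i=1}^m(1+\tau\xi_i^s)\,e^{\tau d_i\theta_s(\xi_i)} .$$

**Lemma 2.** *The function $\psi(\tau)=\log\Phi(0,\tau)$ is concave on $(-1,\infty)$, and*
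$$\psi'(0)=\sum_i d_i(\mathcal H_{d_i}-\mathcal H_k-\log b_i)=\Delta\ \ge\ \max_{\Sigma}\sum_i d_i\log\xi_i\ \ge\ -k\log\sigma.\tag{7}$$

*Proof.* With $\alpha=1+\tau$, Dirichlet's integral gives
$$\Phi(0,\tau)=\frac{k!}{\Gamma(k\alpha+1)}\prod_i\frac{\Gamma(d_i\alpha+1)}{d_i!}\,b_i^{-d_i\tau}.$$
This yields the first equality in (7). The second follows from $\sum_{i<k}\mathcal H_i=k\mathcal H_k-k$.

Next, $\alpha\psi''=\sum d_i(q(d_i\alpha)-q(k\alpha))$, where
$$q(x)=x(\log\Gamma)''(x+1)=\int_0^\infty\frac{u/x}{e^{u/x}-1}e^{-u}du$$
is increasing. Hence $\psi$ is concave and $\psi(\tau)\le\Delta\tau$. The maximum in (7) equals $\lim_{\tau\to\infty}\psi(\tau)/\tau$, which gives the first inequality. For the second, take $\xi_i=1/\sigma$. ∎

### 2.2 Auxiliary results

The first two lemmas determine the possible tails. They need no assumption at the origin.

**Lemma 3.** *Every solution other than the point mass at zero has a tail profile $G$. Either $G\in\mathcal G$ and $H\sim G$ at infinity, or $G\equiv\infty$ and $H(x)/x\to\infty$.*

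*Proof.* By (2), the right endpoint of the support equals $\sigma$ times itself. It is therefore infinite, and $H$ is finite. From $P(S>\sum b_ix_i)\ge\prod P(Y_i>x_i)$ and (5),
$$cH\Big(\sum_i b_ix_i\Big)\le\sum_i w_iH(x_i)+C_0\qquad(x_i\ge0).\tag{8}$$
In particular $cH(x)\le H(cx)+C$, so $c^{-N}\big(H(c^Nx)-C/(c-1)\big)$ is nondecreasing in $N$. It is eventually positive for $x>0$, so $G(x)\in(0,\infty]$ exists.

The function $G$ is nondecreasing and $G(cx)=cG(x)$. Hence it is finite everywhere or infinite everywhere. In the second case $H(x)/x\to\infty$, by monotonicity of $H$.

Suppose $G$ is finite. Apply (8) with $x_1=c^{N+1}x$, $x_2=c^Ny$ and all other $x_i=0$. In the limit,
$$G(x+b_2y)-G(x)\le\frac{c+1}c\cdot\frac{G(y)}y\cdot b_2y .$$
We may replace $y$ by $y/c^N$ without changing $G(y)/y$. Since $G$ is monotone, it is Lipschitz with constant $(1+1/c)G(y)/y$ for every $y>0$. So $G\in\mathcal G$. Monotone functions converging to a continuous limit converge uniformly on $[1,c]$, and this gives $H\sim G$. ∎

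If $\sigma>1$, equation (3) has a unique root $p>1$. In that case put $\rho_i=(c/r_i)^{1/(p-1)}$ and $\pi_i=b_i\rho_i$, so that
$$1=\rho_1>\rho_2>\dots>\rho_m,\qquad \sum_i\pi_i=1,\qquad w_i\rho_i^p=c\pi_i.\tag{9}$$

**Lemma 4.** *If $G\equiv\infty$ in Lemma 3, then $\sigma>1$ and $H\sim W$ at infinity. Here $W$ is convex, positive on $(0,\infty)$, and $W(\rho_ix)=\rho_i^pW(x)$ for all $i$. If $m\ge3$, then $W$ is a multiple of $x^p$.*

*Proof.* *Lower bound.* For $t>0$ the quantity $\Lambda(t)=\sup_{x\ge0}(tx-H(x))^+$ is finite, and $P(Y_1>y)\le e^{\Lambda(t)-ty}$ for all real $y$. Hence
$$e^{-cH(x)}\le P(S>x)\le e^{\Lambda(t)-ctx}Ee^{ctZ},$$
which gives $(c-1)\Lambda(t)\le\log Ee^{ctZ}$. By (5),
$$Ee^{ctb_iY_i}\le C(1+t)\,e^{w_i\Lambda(ct/r_i+1)}.$$
Since $r_i\ge c+1$ for $i\ge2$, the function $\Lambda_1(t)=\Lambda(t+c+1)$ satisfies
$$(c-1)\Lambda_1(t)\le\sum_{i\ge2}w_i\Lambda_1(ct/r_i)+C\log(2+t).$$

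Let $g(q)=(c-1)^{-1}\sum_{i\ge2}w_i(c/r_i)^q$. If $q>0$ and $g(q)\le1$, then $\Lambda_1(t)=O(t^q)$. Indeed, for $t\ge n$ the ratio $\Lambda_1(t)/t^q$ exceeds its supremum over $[1,ct/(c+1)]$ by at most $Ct^{-q}\log(2+t)$. These errors are summable along a geometric progression.

Now $g(1)=(c\sigma-1)/(c-1)$. If $\sigma<1$, we could take $q<1$, contradicting $\Lambda(t)\ge t-H(1)$. So $\sigma>1$. By (9), $g(q)=1$ for $q=p/(p-1)$. Optimizing $H(x)\ge tx-Ct^q$ over $t\ge1$ gives $H(x)\ge\kappa x^p$ for large $x$.

*Convergence.* Put $h(x)=(H(x)+C')/x^p$, where $C'=C_0/(\sum w_i-c)>0$. Taking $x_i=\rho_ix$ in (8) and using (9), we get
$$h(x)\le\sum_{i\ge2}\frac{\pi_i}{1-\pi_1}\,h(\rho_ix).\tag{10}$$
So an upper bound for $h$ on an interval $[\rho_mx_0,x_0]$ remains valid on $[x_0,\infty)$. In particular, $h$ is bounded on $[1,\infty)$.

Let $m=2$. Then $h(\rho_2^{-N}x)$ is nonincreasing in $N$, so $W(x)=\lim\rho_2^{Np}H(\rho_2^{-N}x)$ exists. It is positive and nondecreasing, and it has the stated scaling property. By (8) and (9),
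$$W(\pi_1u+\pi_2v)\le\pi_1W(u)+\pi_2W(v).$$
This gives $W(x+)\le\pi_1W(x-)+\pi_2W(x+)$. Hence $W$ is continuous, and therefore convex. As in Lemma 3, $H\sim W$.

Let $m\ge3$ and $A=\limsup_{x\to\infty}h(x)$. Suppose that $h(y)\le A-2\delta$ for arbitrarily large $y$, with $\delta>0$. Since $H$ is monotone, $h\le A-\delta$ on $[\beta y,y]$ for a fixed $\beta<1$.

The ratio $\log\rho_2/\log\rho_3$ is irrational, because $c+1$ is coprime to $c(c+2)$. So for a large fixed $R$, every $u\in[\rho_mR,R]$ is carried into $[\beta,1]$ by a product of boundedly many factors $\rho_2$ and $\rho_3$. Iterating (10) gives $h(uy)\le A+o(1)-\kappa\delta$, uniformly in $u$. This bound persists on $[Ry,\infty)$, contradicting the definition of $A$. Thus $h(x)\to A>0$. ∎

**Lemma 5.** *Every solution in $\mathcal D$ is continuous and strictly increasing on $[0,\infty)$.*

*Proof.* *Support.* The support $\mathcal S$ is closed and unbounded, has $0$ as a limit point, and contains $\sum b_i\mathcal S$. If $j<k$, then $\mathcal S+\mathcal S/c\subset\mathcal S$, so $\mathcal S=[0,\infty)$. If $j=k$, then $\mathcal S$ is stable under division by $c$ and by $c+1$. The ratios of consecutive numbers of the form $c^u(c+1)^v$, with integers $u,v\ge0$, tend to one. So again $\mathcal S=[0,\infty)$.

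*Continuity when $\sigma>1$.* Let $\varepsilon=\sup_{0<y\le\delta}(1-F(y-)/F(y))$. By (4), $P(Y_i=y)\le d_i\varepsilon P(Y_i\le y)$ for $y\le\delta$. On the event $\{S=x\}$ some $Y_i$ is at most $x/\sigma$. Conditioning on $Z_i$, we obtain for $0<x\le\delta$ and small $\delta$
$$P(S=x)\le\varepsilon\sum_i d_i\,P\big(S\le x,\ Z_i\ge(1-b_i/\sigma)x\big)\le\varepsilon k(1-\kappa)P(S\le x).$$
The last step holds because the event that all $Y_l\le x/(2\sigma)$ has probability $\asymp x^k\asymp P(S\le x)$. That event lies in $\{S\le x\}$ and is disjoint from the events in the sum.

On the other hand, (2) and (4) give
$$P(S=x)=(k+o(1))\Big(1-\frac{F(x-)}{F(x)}\Big)P(S\le x)\qquad(x\to0).$$
So $\varepsilon=0$ for small $\delta$. If there were atoms, their infimum $x_*$ would thus be positive. But by (2) every atom is of the form $\sum b_iy_i$ with atoms $y_i$. This gives $x_*\ge\sigma x_*$, a contradiction.

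*Continuity when $\sigma<1$.* Let $J(y)=\operatorname{logit}F(y)-\operatorname{logit}F(y-)$ for $y>0$. Then $J(0+)=0$, and $J(y)=o(y)$ at infinity by Lemmas 3 and 4.

Suppose $J(y)>0$, and let $y'$ maximize $J$ on $(0,cy]$. The map $u\mapsto\operatorname{logit}^{-1}(\operatorname{logit}u+J(y'))$ is concave. Jensen's inequality applied to $B(F(y))=EF(c(y-Z))$ therefore gives
$$\operatorname{logit}B(F(y))-\operatorname{logit}B(F(y-))\le J(y').$$
The derivative of $\operatorname{logit}B(u)$ with respect to $\operatorname{logit}u$ is
$$\chi(u)=E[Q\mid Q\ge k]-E[Q\mid Q<k],\qquad Q\sim\mathrm{Bin}(n,u).$$
It exceeds $1$ (compare Moore and Shannon, 1956), tends to $k$ at $0$, and equals $c+O(1-u)$. So $\chi\ge\chi_0>1$.

Iterating $y\mapsto y'$ gives points $y_N\le c^Ny_0$ with
$$J(y_{N+1})\ge J(y_N)\inf_{u\ge F(y_N-)}\chi(u).$$
Then $J(y_N)$, and hence $y_N$, grows at least geometrically, so $\sum_N(1-F(y_N-))<\infty$. It follows that $J(y_N)\ge\kappa c^N\ge\kappa y_N/y_0$. This contradicts $J(y)=o(y)$. ∎

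The next four lemmas concern the origin, where the sign of $\Delta$ enters.

**Lemma 6.** *Let $F_1\le F_2$ be distinct solutions in $\mathcal D$. Then $F_1<F_2$ on $(0,\infty)$. If $\Delta>0$, then also $\lambda_1<\lambda_2$.*

*Proof.* With $Z$ formed from $F_1$, we have
$$B(F_2(x))-B(F_1(x))\ge E\big[(F_2-F_1)(c(x-Z))\big].\tag{11}$$
By Lemma 5, equality of $F_1$ and $F_2$ at some $x>0$ forces equality on $[0,cx]$, and then everywhere. This proves the first claim.

Let $\Delta>0$ and $D=\log(F_2/F_1)>0$. Write $F_{l,i}=B_{d_i,w_i}(F_l)$. Change the parent distributions of $Y_1,\dots,Y_m$ from $F_1$ to $F_2$ one at a time. At step $i$, the probability $P(S\le x)$ changes from $EF_{1,i}(xU)$ to $EF_{2,i}(xU)$, where $U=(1-Z_i/x)/b_i$. By Jensen's inequality its logarithm increases by at least
$$E\log\frac{F_{2,i}}{F_{1,i}}(xV_{i,x}),$$
where $V_{i,x}\in(0,n]$ has the law of $U$ reweighted by $F_{1,i}(xU)$.

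By (4), $\log(F_{2,i}/F_{1,i})(y)\ge d_i(1-Cy)D(y)$, and the total increase over all steps is at most $kD(x)$. Let $V_x$ be the mixture of the $V_{i,x}$ with weights $d_i/k$. Then, for small $x$,
$$D(x)\ge(1-Cx)\,ED(xV_x).\tag{12}$$

At the origin $P(Z_i\le z)\sim Cz^{k-d_i}$ and $F_{1,i}(y)\sim Cy^{d_i}$. So as $x\to0$, the law of $b_iV_{i,x}$ converges to $\mathrm{Beta}(d_i+1,k-d_i)$, together with its moments of orders in $(-1,1)$. By (7), the limit $V$ of $V_x$ has $E\log V=\Delta/k>0$. Fix $s\in(0,1)$ with $EV^s>1>EV^{-s}$. Then there is $\delta>0$ such that, for every $\tau>0$, the function $\eta(x)=1+x^s-\tau x^{-s}$ satisfies
$$(1-Cx)E\eta(xV_x)>\eta(x)\qquad(0<x\le\delta).$$

Choose $\varepsilon>0$ with $D(x)>\varepsilon(1+x^s)$ on $[\delta,n\delta]$. The function $\eta/D$ is continuous on $(0,n\delta]$ and negative near zero. If its supremum $M$ exceeded $1/\varepsilon$, it would be attained at some $x<\delta$. There (12) would give
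$$MD(x)\ge(1-Cx)E\eta(xV_x)>\eta(x),$$
which is absurd. Hence $D\ge\varepsilon\eta$ on $(0,n\delta]$. Letting $\tau\to0$ gives $D\ge\varepsilon$ near the origin, so $\lambda_1<\lambda_2$. ∎

**Lemma 7.** *There is $\varepsilon_0\in(0,1/n)$ with the following property. Let $x>0$, $0\le s\le\varepsilon_0$, $0<h\le\varepsilon_0$ and $0<|\tau|\le\varepsilon_0$. If $H(xy)=hy\,e^{\tau\theta_s(y)}$ for $0<y\le n$, then $TH(x)-H(x)$ has the sign of $\tau\Delta$.*

*Proof.* By scaling, take $x=1$. On $(0,n]$ the density of $Y_i$ is
$$h^{d_i}y^{d_i-1}(1+\tau y^s)e^{\tau d_i\theta_s(y)}$$
times a smooth positive function of $H(y)$. Put $R(h,s,\tau)=P(S\le1)/B(1-e^{-h})$. Since $|\theta_s(y)|\le|\log y|+C$, dominated convergence shows that $R$ and $\partial_\tau R$ are continuous for small $h,s\ge0$ and small $|\tau|$.

Exponential distributions are solutions, so $R(h,s,0)=1$. Consequently $R(0,s,\tau)=\Phi(s,\tau)$, and $\partial_\tau R(0,0,0)=\Delta$. Thus $R-1$ has the sign of $\tau\Delta$ near $(0,0,0)$. ∎

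**Lemma 8.** *Let $\Delta>0$. If a solution satisfies $H(x)\asymp x$ as $x\to0$, then $H(x)/x=\lambda+O(x^s)$ for some $\lambda,s>0$.*

*Proof.* Let $\delta$ be small and $0<\tau\le\varepsilon_0$. Let $A$ be the supremum of $H(y)/y^{1-\tau}$ over $(0,n\delta]$. Lemma 7, applied to $Ay^{1-\tau}$, shows that this ratio stays bounded away from $A$ on compact subsets of $(0,\delta]$. The ratio also tends to zero at the origin. So $A$ is its supremum over $[\delta,n\delta]$.

Letting $\tau\to0$, we see that $H(y)/y$ has the same supremum over $(0,n\delta]$ as over $[\delta,n\delta]$. The functions $Ay^{1+\tau}$ give the same statement for the infimum.

Let $\alpha$ and $\beta$ be the infimum and supremum of $H(y)/y$ over $(0,n^2\delta]$, and let $x\in[\delta,n\delta]$. Inequality (11) needs the ordering only on $[0,nx]$. We apply it with $F_1(y)=1-e^{-\alpha y}$ and $F_2=F$. Then $Z$ has density $\asymp z^{k-2}$ near zero, and we get
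$$\frac{H(x)}x-\alpha\ge\frac\kappa{\delta^2}\int_0^\delta(H(y)-\alpha y)\,dy.$$
In the same way, forming $Z$ from the exponential distribution with rate $\beta$,
$$\beta-\frac{H(x)}x\ge\frac\kappa{\delta^2}\int_0^\delta(\beta y-H(y))\,dy.$$
The two right-hand sides add up to $\kappa(\beta-\alpha)/2$. So the oscillation of $H(y)/y$ over $(0,n\delta]$ is at most $1-\kappa/2$ times its oscillation over $(0,n^2\delta]$. Since $\kappa$ does not depend on $\delta$, the lemma follows. ∎

**Lemma 9.** *Let $\Delta<0$ and $0<\mu<\lambda$.*

*(a) For suitable $s,M>0$, the function $\check H(x)=x\max(\mu,\lambda e^{-Mx^s})$ is a subsolution, and $\check H(x)\le\max(\mu x,1)$.*

*(b) For suitable $s,M>0$, the cumulative hazard function $\hat H$ of $\hat F(x)=\min(1,\lambda xe^{Mx^s})$ is a supersolution.*

*Proof.* (a) Choose $s\le\varepsilon_0$ with $s\log(\lambda/\mu)\le\varepsilon_0$. Then take $M$ so large that $\lambda x\le\varepsilon_0$ whenever $Mx^s\le\log(\lambda/\mu)$. At such points $x$, apply Lemma 7 to $\lambda ye^{-My^s}$, with $\tau=-sMx^s$. This gives $T\check H(x)\ge\check H(x)$. At all other points, $T\check H(x)\ge\mu x=\check H(x)$.

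(b) We first find $s\in(0,1)$ such that
$$\Phi(s,\tau)\le e^{\tau\Delta/4}\qquad\text{for all }\tau\ge0.\tag{13}$$
Since $\theta_s\downarrow\log$ as $s\downarrow0$, (7) gives $\max_\Sigma\sum d_i\theta_s(\xi_i)\le\Delta/2$ for all small $s$. Then $\Phi(s,\tau)\le(1+n\tau)^me^{\tau\Delta/2}$. This implies (13) for $\tau\ge\tau_1$, with $\tau_1$ independent of $s$. On $[0,\tau_1]$, the derivative $\partial_\tau\log\Phi(s,\tau)$ converges uniformly to $\psi'(\tau)\le\Delta$ as $s\to0$. So (13) holds for small $s$.

Let $x$ satisfy $u=\lambda xe^{Mx^s}<1$, and put $\tau=sMx^s$. Under $\hat F$, (4) gives
$$P(Y_i\le xy)\le\binom{d_i+w_i-1}{d_i}\big(uy\,e^{\tau\theta_s(y)}\big)^{d_i}.$$
Convolving these bounds yields $P(S\le x)\le\binom nku^k\Phi(s,\tau)$. By (4) again, $B(u)\ge\binom nku^ke^{-Cu}$.

It therefore suffices to show that $u\le\tau/\tau_2$, where $\tau_2=4C/|\Delta|$. This is clear if $\tau\ge\tau_2$. Otherwise $u\le\lambda e^{\tau_2/s}(\tau/(sM))^{1/s}$, which is at most $\tau/\tau_2$ when $M$ is large. ∎

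The following lemma lets us raise the tail of a subsolution.

**Lemma 10.** *Let $H_0$ be a subsolution with $\liminf_{x\to\infty}H_0(x)/x\ge t>0$. Let $K$ be nondecreasing, with $K(cx)=cK(x)$ and Lipschitz constant $t'<(1+1/c)t$. Then $H=\max(H_0,K-A)$ is a subsolution for all large $A$.*

*Proof.* By (5), and since $r_i\ge c+1$ for $i\ge2$, the expectation $C=Ee^{ct'Z}$ is finite under $H_0$. It is no larger under $H$. Extending $K$ by zero to the negative axis, we get
$$e^{-c\,TH(x)}\le P_H(S>x)\le e^AEe^{-cK(x-Z)}\le Ce^{A-cK(x)}.$$
So $TH\ge K-A$ when $A\ge\log C$. Also $TH\ge TH_0\ge H_0$. ∎

We now come to the comparison principle, which is the main step.

**Lemma 11.** *Let $F_1,F_2\in\mathcal D$ be solutions with $G_1\le G_2$. Suppose that either $\lambda_1\le\lambda_2$, or $\Delta>0$ and $G_1$ is finite. Then $F_1\le F_2$.*

*Proof.* *Step 1: sliding.* Write $H=H_2$, and let $H^\gamma(x)=H_1(x/\gamma)$, which is again a solution. We have $H^\gamma\le H$ for large $\gamma$. Indeed, if $G_1$ is finite, then $H_1\le Cx$ and $H\ge\kappa x$. Otherwise both functions are $\asymp\max(x,x^p)$ by Lemma 4.

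Let $\gamma_*$ be the least $\gamma\ge1$ with $H^\gamma\le H$, and suppose that $\gamma_*>1$. Then $H^{\gamma_*}\ne H$. This is clear if $\lambda_1\le\lambda_2$. If $G_1$ is finite, equality would give $G_1(x/\gamma_*)\ge G_1(x)$ for all $x$, which is impossible.

By the hypothesis and Lemma 6, $H^{\gamma_*}<H$ on $(0,\infty)$ and $\lambda_1/\gamma_*<\lambda_2$. So on any given bounded interval, $H^\gamma\le H$ still holds for $\gamma$ slightly below $\gamma_*$.

Take $W$ from Lemma 4 applied to $F_2$, and define
$$\eta=H+\sqrt H\quad\text{if }G_2\text{ is finite},\qquad \eta(x)=\int_0^xW'(y)^2dy\asymp x^{2p-1}\quad\text{if }G_2\equiv\infty .$$
In both cases $\limsup_{x\to\infty}(H^\gamma-H)/\eta\le0$ for $\gamma\ge1$. So for $\gamma$ slightly below $\gamma_*$, the ratio $(H^\gamma-H)/\eta$ attains a positive maximum $\varepsilon$ at some point $x$. Moreover $x\to\infty$ as $\gamma\uparrow\gamma_*$, and all limits below are taken in this sense.

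*Step 2: an inequality at the contact point.* Let $\zeta_1,\dots,\zeta_{N_0}$ be all the observations that enter $S$. Put $\Omega=\{S>x\}$ and $h=H(x)$. Unless marked otherwise, probabilities refer to $F_2$.

We have $H^\gamma\le H+\varepsilon\eta$, with equality at $x$. The distribution with cumulative hazard function $H+\varepsilon\eta$ dominates the measure $e^{-\varepsilon\eta}dF_2$. Hence, by Jensen's inequality,
$$e^{-\varphi(h+\varepsilon\eta(x))}=P_{H^\gamma}(\Omega)\ge P_{H+\varepsilon\eta}(\Omega)\ge E\big[e^{-\varepsilon\sum\eta(\zeta_l)};\Omega\big]\ge e^{-\varphi(h)-\varepsilon E[\sum\eta(\zeta_l)\mid\Omega]}.$$
By (6),
$$E\Big[\sum_l\eta(\zeta_l)\ \Big|\ \Omega\Big]\ge(c-Ce^{-h})\,\eta(x).\tag{14}$$

The sum $\Xi=\sum_lH(\zeta_l)$ has a gamma distribution, and $P(\Omega)\ge e^{-ch}$. So $P(\Xi>t\mid\Omega)\le C(1+t)^{N_0}e^{ch-t}$, and
$$E\big[((\Xi-ch)^+)^r\mid\Omega\big]=O(\log^rh)\qquad\text{for every }r\ge1.\tag{15}$$
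We show that (14) fails for large $x$.

*Step 3: the case of finite $G=G_2$.* Fix $\gamma_0\in(1,\gamma_*)$ and put $x'=x/\gamma_0$. From $H(x)<H^\gamma(x)\le H_1(x')$ and $G_1\le G$ we get $G(x')=h+o(x)$. In other words, $G$ is almost constant on $[x',x]$.

Let $L=(1+1/c)\inf G(t)/t$ and $0<\vartheta<1$. By (5), $P(Z>z)\le Ce^{-\vartheta cLz}$ for all $z$. For $y\le x'$, the Lipschitz bound on $G$ gives
$$L(x-y)\ge L(x-x')+G(x')-G(y).$$
Conditioning on $y=Y_1/c$, we obtain
$$P(\Omega,\ Y_1\le cx')\le Ce^{-\vartheta c(L(x-x')+G(x'))}\,Ee^{\vartheta G(Y_1)} .$$
The last expectation is finite, because $H\sim G$. For $\vartheta$ close to $1$, the bound is $o(e^{-ch})$.

Given $\Omega$, we therefore have $H(Y_1)\ge H(cx')=(c+o(1))h$ with probability tending to one. By (15), $E[\Xi-H(Y_1)\mid\Omega]=o(h)$. Using (15) again and the concavity of the square root, we see that the left side of (14) is at most
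$$ch+(\sqrt c+o(1))\sqrt h.$$
The right side is $ch+c\sqrt h-o(1)$. Since $c\ge2$, this is a contradiction.

*Step 4: the case $G_2\equiv\infty$.* Write $x=\nu z$, where $\nu$ is a power of $1/\rho_2$ and $z\in[\rho_2,1]$. Then $H(\nu y)/\nu^p\to W(y)$ locally uniformly. Also $\eta(\rho_iy)=\rho_i^{2p-1}\eta(y)$, and so $\eta(\nu y)=\nu^{2p-1}\eta(y)$.

By (15), given $\Omega$, the vector $(\zeta_l/\nu)$ has bounded moments of all orders. Along a subsequence, $z\to z_0$ and this vector converges in distribution to a vector $(y_l)$. Let $\rho_iv_i$ be the value of $Y_i$ computed from $(y_l)$. Almost surely $\sum\pi_iv_i\ge z_0$, and by (15) and (9),
$$cW(z_0)\ge\sum_lW(y_l)\ge\sum_iw_iW(\rho_iv_i)=c\sum_i\pi_iW(v_i)\ge cW\Big(\sum_i\pi_iv_i\Big)\ge cW(z_0).$$
So equality holds throughout. Since $W$ is strictly increasing, this has three consequences:

- in the $i$th sample, $w_i$ of the $y_l$ equal $\rho_iv_i$ and the rest vanish;
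- $\sum\pi_iv_i=z_0$;
- $W$, and hence $\eta$, is affine on the convex hull of the $v_i$.

By its scaling property, $W$ is not affine on any interval $[0,v]$ with $v>0$. So all $v_i$ are positive. Since $\rho_2<1$, almost surely
$$\sum_l\eta(y_l)=c\sum_i\pi_i\rho_i^{p-1}\eta(v_i)<c\sum_i\pi_i\eta(v_i)=c\eta(z_0).$$
But (14) and uniform integrability give $E\sum_l\eta(y_l)\ge c\eta(z_0)$, a contradiction.

Hence $\gamma_*=1$ in both cases. ∎

### 2.3 Proof of the main statement

*Proof.* The assertions about the profile are Lemma 3. The assertions about $p$ follow from Lemma 4. Here $\sigma>1$ and $j\ge2$ imply $m\ge3$, because $j=k=2$ gives $\sigma<1$.

*Injectivity and order.* Let $\Delta>0$. If a solution in $\mathcal D$ had $G\equiv\infty$, Lemma 11 would give $H(x)\ge\mu x$ for every $\mu$, which is absurd. So all profiles lie in $\mathcal G$ in this case.

For either sign of $\Delta$, Lemma 11 now shows that ordered data give ordered solutions. In particular, the maps in (i) and (ii) are injective. Conversely, ordered solutions clearly have ordered data.

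*Surjectivity.* Let $G\in\mathcal G$, and let $\ell$ and $\ell'$ be the minimum and maximum of $G(x)/x$. From $S\ge Y_1/c$ and (6), every $H$ satisfies $c\,TH(x)\le H(cx)+C_0$. So $G+C_0$ is a supersolution. We first choose a supersolution $\overline H$ and a subsolution $H_0\le\overline H$ with $\liminf_{x\to\infty} H_0(x)/x\ge\ell$.

If $\Delta>0$, take $\overline H=\min(\ell'x,\,G+C_0)$ and $H_0=\ell x$.

If $\Delta<0$ and $\lambda$ is given, take $\overline H=\min(\hat H,\,G+C_0)$. Note that $\hat H\ge\lambda x$ and that $\hat H$ is infinite outside a bounded interval. Start from $\check H$ with $\mu<\min(\lambda,\ell)$, which lies below $\overline H$. Apply Lemma 10 finitely many times, with linear functions $K$ whose slopes increase from $\mu$ to $\ell$. Each time choose $A$ so large that $K-A\le0$ wherever $\hat H$ is finite. The result is $H_0$.

In both cases Lemma 10 applies to $H_0$ and $K=(1-1/N)G$ for each $N\geq 2$. So for sufficiently large constants $A_N$,
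$$\underline H=\sup_N\max\big(H_0,\ (1-1/N)G-A_N\big)$$
is a continuous subsolution below $\overline H$. Both $\underline H$ and $\overline H$ are asymptotic to $G$, so Lemma 1 gives a solution with profile $G$. If $\Delta>0$, it belongs to $\mathcal D$ by Lemma 8. If $\Delta<0$, it lies between $\check H$ and $\hat H$, so its slope at the origin is $\lambda$.

For $\Delta<0$ and $G\equiv\infty$, take $\overline H=\hat H$. Starting from $\check H$, apply Lemma 10 infinitely many times, with slopes tending to infinity. Choose the constants so that the $N$th line is negative on $[0,N]$ and wherever $\hat H$ is finite. The supremum is a continuous subsolution $\underline H\le\hat H$ with $\underline H(x)/x\to\infty$ at infinity. Lemma 1 gives the required solution. This proves (i)–(iii).

*Part (iv).* Here $\sigma<1$, so $\Delta>0$ by (7). If $j=k\le(n+1)/2$, then indeed $\sigma<k/c\le1$.

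By Lemmas 3 and 4, a solution other than the point mass at zero has $H(x)\asymp x$ at infinity. Let $\mathbf e$ be standard exponential. For suitable $\mu,\mu',b>0$ we have, in the stochastic order,
$$\mathbf e/\mu'-b\le_{st}X\le_{st}\mathbf e/\mu+b .$$
Adding $b$ to all observations adds $\sigma b$ to $S$. Since $X$ and $\mathbf e$ both satisfy (2) and $B$ is strictly increasing, the same inequalities hold with $\sigma b$ in place of $b$. Iterating gives $\mu x\le H(x)\le\mu'x$. Lemma 8 now shows that $F\in\mathcal D$. ∎

For $j<k$, the case considered by Aleksić et al., the solutions also have densities.

**Proposition 1.** *If $1\le j<k<n$, every solution in $\mathcal D$ has a density that is continuous on $(0,\infty)$ and bounded near zero.*

*Proof.* By Lemma 8 if $\Delta>0$, and by the construction above if $\Delta<0$, we have $F(x)=\lambda x(1+O(x^s))$ for some $s\in(0,1]$. Let $a=k-j$, and let $\mu$ and $\nu$ be the laws of $Y_m$ and $Z_m$. Then (2) reads
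$$d\mu=\omega\,d(\mu*\nu),\qquad \omega=\mathrm{const}\cdot(1/F-1)^j,$$
and $\omega$ is decreasing.

Let $d\mu_0=y^{a-1}dy$ on $(0,\infty)$. The measure $\omega\,d(\mu_0*\nu)$ has density $y^{a-1}(1+O(y^s))$ near zero. The leading constant is $1$ because it is the same as for the exponential distribution.

Fix a small $h>0$. Put $I_y=[y,y+h]$ and $M(x)=\sup_{-h<y\le x}\mu(I_y)/\mu_0(I_y)$. For $y>0$,
$$\mu(I_y)\le\omega(y)\int\mu(I_{y-u})\,\nu(du).\tag{16}$$
For small $y\ge h$, the range $u\ge y/2$ contributes at least a fixed fraction $\kappa$ of $\int\mu_0(I_{y-u})\nu(du)$. So for small $x\ge2h$,
$$M(x)\le\big(1+C(x^s+h/x)\big)\big((1-\kappa)M(x)+\kappa M(x/2)\big).$$
Hence $M(x)\le(1+C(x^s+h/x))M(x/2)$ for $Rh\le x\le\delta$, where $R$ is large, $\delta$ is small, and neither depends on $h$. Since $\mu([0,y])\le Cy^a$, we have $M(Rh)\le C$. Multiplying over dyadic scales gives $M(\delta)\le C$, uniformly in $h$.

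Now choose $t>0$ with $\omega(\delta)\int e^{-tu}\nu(du)\le\frac12$. Then (16) for $y\ge\delta$ gives $\sup_ye^{-ty}\mu(I_y)\le Ch$. Together with $M(\delta)\le C$, this shows that $F$ has a density that is bounded on bounded sets. It follows that $\mu*\nu$ has a continuous density, and so does $F$ on $(0,\infty)$. ∎

**Remark 1.** The assumption $F\in\mathcal D$ cannot be dropped from (ii). For fixed $G\in\mathcal G$, the solutions with data $(\lambda,G)$ increase with $\lambda$ and satisfy $H\le G+C_0$. Their limit as $\lambda\to\infty$ is a non-degenerate solution with $F(x)/x\to\infty$ at the origin.

## 3. Conclusion and outlook

For $1<k<n$, Theorem 1 shows what can replace analyticity in a characterization based on (2). Unlike the case $k=1$, a finite positive slope at the origin is never enough. The missing information lies in the tail. For a solution $F\in\mathcal D$:

- $F$ is exponential if and only if $H(x)/x$ has the same limit at infinity as at zero.
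- If $\Delta>0$, it suffices that $H(x)/x$ has any limit in $[0,\infty]$ at infinity. This covers every distribution whose hazard rate, or average hazard rate, is eventually monotone.
- If $\Delta<0$, the existence of that limit does not suffice. Each pair of limits, in $(0,\infty)$ at zero and in $(0,\infty]$ at infinity, is attained by exactly one solution.

Goodness-of-fit tests built from such identities estimate a discrepancy between the two sides (see Nikitin, 2017). Theorem 1 lists all alternatives in $\mathcal D$ at which every such discrepancy vanishes. It suggests choosing $(j,k,n)$ with $\Delta>0$, since then all these alternatives have oscillating tails. For $\Delta<0$ they include distributions with ordinary exponential and Weibull-type tails.

We have not treated the sample maximum, $k=n$. Outside the range of part (iv), we have also not classified the solutions that lie outside $\mathcal D$.
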